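# Double Explore-then-Commit: Asymptotic Optimality from One Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regret minimization in subgaussian bandits. Jin, Xu, Xiao and Gu showed that their double explore-then-commit (DETC) strategy has regret $(2+o(1))\log T/\Delta$ for two arms with unknown gap $\Delta$. Their proof uses a maximal inequality and two peeling arguments. We give a one-page proof for the same algorithm under the same assumptions. Its only probabilistic step is a union bound over Hoeffding's inequality, used at two confidence levels, and it yields the upper and lower bounds together. We also give short proofs of the guarantees for the $K$-armed, batched, known-gap and minimax versions of DETC.

## 1 Introduction

In a stochastic bandit problem, a learner makes $T$ successive pulls among $K$ arms. Arm $k$ returns i.i.d. 1-subgaussian rewards with unknown mean $\mu_k$. Label the arms so that arm 1 is best, put $\Delta_k=\mu_1-\mu_k$, and let $N_k$ be the number of pulls of arm $k$. The regret is
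$$R_\mu(T)=\sum_{k}\Delta_k\,\mathbb E[N_k].$$
For two arms we write $\Delta=\Delta_2>0$.

With unit-variance Gaussian rewards, the best value of $\lim R_\mu(T)/\log T$ for a consistent strategy is $\sum_{k:\Delta_k>0}2/\Delta_k$ (Lai and Robbins, 1985). For two arms with a known gap it is $1/(2\Delta)$. In both two-armed settings, a strategy that explores uniformly and then commits loses a factor of two (Garivier et al., 2016).

Jin et al. (2021a) removed this factor by exploring and committing twice. Their main theorem says that DETC attains the rate $2/\Delta$ without knowing $\Delta$. Both of its exploration stages end at random times. Their analysis controls these times with boundary-crossing inequalities designed for minimax bounds, where the dependence on $\Delta$ must be sharp. In the asymptotic statement, however, $\Delta$ is fixed. This suggests a question:

> *Does the asymptotic optimality of DETC need anything beyond a union bound?*

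We show that it does not.

### 1.1 Our Contributions

Our main contribution is a short proof of the main theorem of Jin et al., stated here as Theorem 3.2. **The whole proof is Appendix B together with the three-line Appendix F.1**, and it can be read without the other appendices.

The proof uses one increasing family of events $G(y)$, on which every running average lies in a confidence band. A union bound shows that $G(y)$ fails with probability $o(\log T)/y$. The rest is deterministic:

| Event | Pulls of the bad arm | Probability |
|---|---|---|
| outside $G(T)$ | at most $T$ | $o(\log T)/T$ |
| $G(T)\setminus G(\frac12\log^2T)$ | $O(\log^2T)$ | $o(\log T)/\log^2T$ |
| $G(\frac12\log^2T)$ | $(2+o(1))\log T/\Delta^2$ | $1-o(1)$ |

Multiplying along each row and adding proves the theorem.

The same argument handles $K$ arms and batches with an unknown gap. We also prove the finite-time guarantees for the known-gap and minimax variants, which use Ville's inequality in addition. Two of these secondary statements need small corrections, explained after Theorems 3.1 and 4.1. All algorithms and first-order rates below are due to Jin et al. We do not treat their anytime variant.

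**Notation.** Put $L=\log T$, $\ell=\log(T\Delta^2)$ and $\log^+z=\max\{0,\log z\}$. Define
$$w_n(y)=\sqrt{\frac2n\log^+\frac yn},\qquad b_n=\sqrt{\frac2n\log\Big(\frac Tn\Big(1+\log^2\frac Tn\Big)\Big)}.$$
Unless called absolute, the constants in $O(\cdot)$ may depend on $K$ and the gaps. They are never random.

A variable $Z$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2v/2}$ for all real $\lambda$, and is 1-subgaussian if $v=1$. Proxies of independent summands add. We use two standard facts.

- *Hoeffding's inequality.* For $z\ge0$, each of $\mathbb P(Z-\mathbb EZ\ge z)$ and $\mathbb P(Z-\mathbb EZ\le -z)$ is at most $e^{-z^2/(2v)}$.
- *Ville's inequality* (not used for the main theorem). A nonnegative supermartingale started at 1 ever reaches $z>0$ with probability at most $1/z$.

## 2 Related Work

The closest work is Jin et al. (2021a), which contains the only earlier proof of Theorem 3.2 that we know. It bounds the error probability of the first exploration stage by citing the peeling lemma of Lattimore and Szepesvári (2020, Lemma 9.3). For the second, it combines a maximal inequality with peeling at a tuned geometric ratio, following Ménard and Garivier (2017). It bounds the expected stage lengths separately, by Gaussian integrals. Our proof of Theorem 3.2 uses none of these steps.

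Later papers reach the optimal rate with other policies. These include an anytime batched algorithm (Jin et al., 2021b), a linear bandit algorithm that asymptotically uses three batches (Ren et al., 2024), and an e-process policy for general reward classes (Ramdas, 2026). Their theorems do not cover the DETC stopping rules.

Our ingredients have precedents. The width $w_n$ comes from Lai (1987) and Audibert and Bubeck (2009). Adding a slack to make a union bound summable is the device in Lattimore and Szepesvári (2020, Theorem 8.1). Honda (2019) gives a similarly elementary analysis of KL-UCB+, whose exploration level also has the form $\log(t/n)$. Failure events at two confidence levels appear in Lattimore and Szepesvári (2017). What we add is the observation that one such band determines both the decisions and the duration of DETC, path by path.

## 3 Double Explore-then-Commit Strategies

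The two-armed strategies share the following template. Play is cut off after $T$ pulls.

- **Stage I.** Pull both arms $\tau_1$ times. Let $1'$ be the arm with the larger average and $2'$ the other arm.
- **Stage II.** Pull $1'$ until its total number of pulls exceeds $T_1$. Let $\mu'$ be its average reward.
- **Stage III.** Pull $2'$, and let $\theta_{2',n}$ be the average of its first $n$ rewards in this stage. Stop at the first $n=\tau_2\ge1$ at which $|\mu'-\theta_{2',n}|$ is at least a given boundary.
- **Stage IV.** Put $a=1'$ if $\mu'\ge\theta_{2',\tau_2}$, and $a=2'$ otherwise. Pull $a$ until the end.

### 3.1 Warm-Up: A Known Gap

**Algorithm 1.** Given $\epsilon_T\in(0,1)$, put $c=(1-\epsilon_T)\Delta$ and
$$T_1=\Big\lceil\frac{2\ell}{\epsilon_T^2\Delta^2}\Big\rceil,\qquad \tau_1=1+4\Big\lceil\frac{\log(T_1\Delta^2)}{\Delta^2}\Big\rceil.$$
The Stage III boundary is $\ell/(2cn)$. Our $\tau_1$ includes the initialization pull of the original pseudocode.

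**Theorem 3.1.** *If $T\Delta^2>1$ and $T_1\Delta^2\ge1$, then Algorithm 1 satisfies*
$$R_\mu(T)\le6\Delta+\frac{4+4\log(T_1\Delta^2)}{\Delta}+\frac{\ell+2\sqrt\ell+4}{2(1-\epsilon_T)^2\Delta}.$$
*For $\epsilon_T=\min\{\sqrt\ell/(\Delta L),1/2\}$, it follows that $\limsup R_\mu(T)/\log T\le1/(2\Delta)$. For the same choice and $T\Delta^2\ge e$, we have $R_\mu(T)=O(\Delta+\ell/\Delta)=O(\Delta+\sqrt T)$ with absolute constants.*

The proof is in Appendix A. Each term is at most its counterpart in Jin et al., except that they have $2\Delta$ in place of $6\Delta$. The coefficient 2 overlooks the rounding: for fixed $T$ and large $\Delta$, Stage I alone costs $5\Delta$. When $T\Delta^2<e$, every strategy has regret at most $T\Delta\le\min\{e/\Delta,\sqrt{eT}\}$.

### 3.2 The Main Theorem: An Unknown Gap

**Algorithm 2.** Put $T_1=L^2$. End Stage I at the first $n=\tau_1\ge1$ at which the averages of the two arms, after $n$ pulls each, differ by at least
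$$\sqrt{\frac8n\log^+\frac{T_1}{2n}}=2w_n(T_1/2).$$
The Stage III boundary is $b_n$.

This is Algorithm 2 of Jin et al., whose time index in Stage I is $t=2n$.

**Theorem 3.2 (main theorem).** *For any two 1-subgaussian arms with gap $\Delta>0$, Algorithm 2 satisfies*
$$R_\mu(T)=\frac{2\log T}{\Delta}+O(\log^{4/5}T).$$
*In particular, $\lim_{T\to\infty}R_\mu(T)/\log T=2/\Delta$.*

The proof is in Appendix B. The limit is the statement of Jin et al. Their calculation bounds the regret from above, with the smaller remainder $O(\sqrt{\log T})$, and leaves the other direction to the Gaussian lower bound. Ours gives both directions for every subgaussian reward law. It also shows that the factor $1+\log^2(T/n)$ in $b_n$ can be dropped.

### 3.3 The Minimax Variant

**Algorithm 3.** Run Algorithm 2 with $T_1=L^{10}$ and Stage III boundary $\tilde b_n=\sqrt{b_n^2+2/n}$. If Stage III reaches $\lceil L^2\rceil$ pulls, switch to a fallback. The fallback repeats Stage I on fresh samples with boundary $2w_n(T)$ and commits to the winner.

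**Theorem 3.3.** *Algorithm 3 satisfies the conclusion of Theorem 3.2. For $T\Delta^2\ge e$, it also satisfies $R_\mu(T)=O(\Delta+\ell/\Delta)=O(\Delta+\sqrt T)$ with absolute constants.*

The proof is in Appendix C. This uniform bound is the only result for which we use peeling, and only in its dyadic form.

## 4 Double Explore-then-Commit with $K$ Arms

**Algorithm 4.** Put $q=\lfloor\sqrt L\rfloor+1$ and $m=\lfloor L^2\rfloor+1$.

- **Stage I.** Pull every arm $q$ times, and let $1'$ be the empirical leader.
- **Stage II.** Pull $1'$ another $m$ times, and let $\mu'$ be the average of these rewards.
- **Stage III.** For each $i\ne1'$, draw fresh samples until $|\mu'-\theta_{i,n}|\ge b_n$. If any comparison reaches $m$ samples, declare failure and end the stage.
- **Stage IV.** If there was no failure and $1'$ won every comparison, commit to $1'$. Otherwise use a fallback: draw $\lceil L^2\rceil$ fresh samples of each arm and commit to the best average.

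**Theorem 4.1.** *If the best arm is unique, then Algorithm 4 satisfies*
$$R_\mu(T)=\sum_{i\ge2}\frac{2\log T}{\Delta_i}+O(\log^{4/5}T).$$

The proof is in Appendix D. Jin et al. do not state the uniqueness assumption, but it is needed. We show in the same appendix that with two best arms and a suboptimal one, the regret is $\Omega(\log^2T)$.

## 5 DETC in Batched Bandit Problems

A batched strategy sees rewards only at the end of each round of pulls. The batched versions of DETC therefore check their stopping rules only on a grid.

### 5.1 Batches with a Known Gap

**Algorithm 5.** Run Algorithm 1 with the choice of $\epsilon_T$ in Theorem 3.1. Check Stage III only at
$$n_j=\Big\lceil\frac{\ell+j(2\sqrt\ell+4)}{2c^2}\Big\rceil,\qquad j\ge1.$$

**Theorem 5.1.** *Algorithm 5 uses at most $5+o(1)$ rounds in expectation, and $\limsup R_\mu(T)/\log T\le1/(2\Delta)$.*

The proof is in Appendix E.1.

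### 5.2 Batches with an Unknown Gap

**Algorithm 6.** Run Algorithm 2, checking Stage I only when $n$ is a multiple of $\lceil\sqrt L\rceil$. Check Stage III first at $n_0=\lceil2L/\log L\rceil$, and put $\hat\Delta=|\mu'-\theta_{2',n_0}|$. Afterwards check it at $\lfloor L^2\rfloor$ and at those points
$$n_j=\Big\lceil\frac{(1+L^{-1/4})^2}{\hat\Delta^2}\big(2\log(TL^3)+jL^{2/3}\big)\Big\rceil,\qquad j\ge1,$$
that lie in $(n_0,L^2]$. In any case, end Stage III once $n>L^2$.

We have rounded the grids of Jin et al. to integers. Their pseudocode prints the Stage III exit inequality in reverse, and we follow the direction used in their proof.

**Theorem 5.2.** *Algorithm 6 uses $5+o(1)$ rounds in expectation and satisfies the conclusion of Theorem 3.2.*

The proof is in Appendix E.2.

## 6 Conclusion

The asymptotic optimality of DETC follows from one confidence band used at two levels. The wider band makes the final commitment correct. The narrower band makes the first commitment correct and determines how long the second exploration lasts. Sharp boundary-crossing estimates enter only in the finite-time bounds.

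## Appendix A. Proof of the Regret Bound of Algorithm 1

This proof streamlines that of Jin et al. It keeps their supermartingale, which follows the sequential-test analysis of Garivier et al. (2016).

**Proof of Theorem 3.1.** Draw in advance two independent reward sequences for each arm, one for Stages I–II and one for Stage III. Let $\hat\mu_{k,n}$ be the running averages of the first. Then $\mu'=\hat\mu_{1',m}$ with $m=\max\{\tau_1,T_1+1\}$. Put
$$F=\{\hat\mu_{1,m}\ge\mu_1-\epsilon_T\Delta,\ \hat\mu_{2,m}\le\mu_2+\epsilon_T\Delta\}.$$
Counting pulls by stage gives
$$\mathbb E[N_2]\le\tau_1+\underbrace{T_1\mathbb P(1'=2)+T\,\mathbb P(F^c)}_{I_1}+\underbrace{T\,\mathbb P(F,a=2)}_{I_2}+\underbrace{\mathbb E[\tau_2;F]}_{I_3}.$$

**Bounding $I_1$.** Hoeffding's inequality gives $I_1\le T_1e^{-\tau_1\Delta^2/4}+2Te^{-\ell}\le3/\Delta^2$.

**Bounding $I_2$.** Condition on the Stage I–II sequences, and suppose $F$ holds. Put $S_n=n(\mu'-\theta_{2,n})$ if $1'=1$, and $S_n=n(\theta_{1,n}-\mu')$ otherwise. This walk has independent 1-subgaussian steps with mean at least $c$, so $e^{-2cS_n}$ is a supermartingale. Choosing $a=2$ requires it to reach $e^\ell$. Ville's inequality gives $I_2\le1/\Delta^2$.

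**Bounding $I_3$.** Keep the same conditioning. For $u>0$, put $\nu(u)=(\ell+2\sqrt{u\ell}+4u)/(2c^2)$. If $n\ge\nu(u)$, then $z=2c^2n-\ell$ satisfies $z^2\ge2\sqrt{u\ell}\,z+4uz\ge4u(\ell+z)$. By Hoeffding's inequality,
$$\mathbb P\Big(S_n<\frac\ell{2c}\Big)\le\exp\Big(-\frac{z^2}{4(\ell+z)}\Big)\le e^{-u}.\tag{A.1}$$
Thus $\mathbb P(\tau_2-1>\nu(u))\le e^{-u}$ for all $u>0$, and
$$I_3\le1+\int_0^\infty\nu(u)e^{-u}\,du\le1+\frac{\ell+2\sqrt\ell+4}{2c^2}.$$

**Completing the proof.** Add these bounds to $\tau_1\le5+4\log(T_1\Delta^2)/\Delta^2$ and multiply by $\Delta$.

For the stated $\epsilon_T$, we have $T_1=\lceil\max\{2L^2,8\ell/\Delta^2\}\rceil$. If $\Delta$ is fixed, then $\epsilon_T\to0$ and $\log T_1=o(L)$, which gives the asymptotic bound. If $\ell\ge1$, then $8\le T_1\Delta^2\le8T\Delta^2$, which gives the uniform bound. Finally, $\ell/\Delta\le\sqrt T$. ∎

## Appendix B. Proof of the Regret Bound of Algorithm 2

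We need one concentration lemma, proved in Appendix F.1, and one deterministic observation.

**Lemma B.1.** *Let $\bar X_n$ be the running averages of independent centered 1-subgaussian variables. For all $\epsilon,y>0$,*
$$\mathbb P\big(\exists n\ge1:\ |\bar X_n|\ge\epsilon+w_n(y)\big)\le\frac8{y\epsilon^4}.$$

**Lemma B.2.** *Consider a test that stops at the first $n$ with $|Z_n|\ge c_n$, where $c_n\ge0$. Suppose that $Z_n>\Delta/2-c_n$ for all $n\le s$, and that $c_s\le\Delta/4$. Then the test stops by time $s$, with $Z_n>0$.*

*Proof.* We have $Z_s>c_s$, and $Z_n\le-c_n$ holds for no $n\le s$. ∎

**Proof of Theorem 3.2.** Take $T$ sufficiently large, and put $x=T_1/2$ and $m=\lfloor T_1\rfloor+1$. Of the parameters we use only that, uniformly in $n\le m$,
$$L^2\le T_1\le L^{10},\qquad b_n\ge w_n(T),\qquad nb_n^2=2L+O(\log L).\tag{B.1}$$

Draw in advance two independent reward sequences for each arm $k$. The first serves Stages I–II and has running averages $\hat\mu_{k,n}$. The second serves Stage III and has running averages $\theta_{k,n}$. This does not change the law of the run.

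The Stage I boundary $2w_n(x)$ vanishes for $n\ge x$. Hence $\tau_1\le m$ and $\mu'=\hat\mu_{1',m}$ always. Stages I and III therefore test the statistics
$$U_n=\hat\mu_{1,n}-\hat\mu_{2,n},\qquad D_n=\begin{cases}\hat\mu_{1,m}-\theta_{2,n}&\text{if }1'=1,\\ \theta_{1,n}-\hat\mu_{2,m}&\text{if }1'=2.\end{cases}$$
Each stage selects arm 1 if its statistic is positive when it stops.

Let $G_\epsilon(y)$ be the event that, for every $n$, all four running averages are at distance less than $\epsilon+w_n(y)$ from their means. Note that $w_m(y)\le\sqrt{2/L}$ for $y\le T$. So if $y\le T$ and $\epsilon\ge\sqrt{2/L}$, then on $G_\epsilon(y)$,
$$|U_n-\Delta|<2\epsilon+2w_n(y),\qquad|D_n-\Delta|<3\epsilon+w_n(y)\qquad\text{for all }n.\tag{B.2}$$

Fix $\epsilon=L^{-1/5}$, so that $3\epsilon\le\Delta/2$, and write $G=G_\epsilon$. Then $G(x)\subseteq G(T)$, and Lemma B.1 gives
$$\mathbb P(G(y)^c)\le32L^{4/5}/y.\tag{B.3}$$
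We split the expected number of bad pulls as
$$\mathbb E[N_2]=\underbrace{\mathbb E[N_2;G(T)^c]}_{I_1}+\underbrace{\mathbb E[N_2;G(T)\setminus G(x)]}_{I_2}+\underbrace{\mathbb E[N_2;G(x)]}_{I_3}.$$

**Bounding $I_1$.** Since $N_2\le T$, (B.3) gives $I_1\le32L^{4/5}$.

**Bounding $I_2$.** On $G(T)$, (B.1) and (B.2) give $D_n>\Delta/2-b_n$ for $n\le m$. Also $b_s\le\sqrt{3L/s}\le\Delta/4$ at $s=\lceil48L/\Delta^2\rceil<L^2$. By Lemma B.2, $\tau_2\le s$ and $a=1$, whichever arm won Stage I.

On $G(T)$, the first three stages thus take at most $3m<T$ pulls, and $N_2\le2m$. By (B.3),
$$I_2\le2m\cdot32L^{4/5}/x=O(L^{4/5}).$$

**Evaluating $I_3$.** On $G(x)$, (B.2) gives $U_n>\Delta/2-2w_n(x)$. Also $2w_n(x)\le\Delta/4$ at $n=\lceil128(\log x)/\Delta^2\rceil$. By Lemma B.2, $1'=1$ and $\tau_1=O(\log L)$. Since $G(x)\subseteq G(T)$, we still have $a=1$ and $\tau_2\le s$. Hence $N_2=\tau_1+\tau_2$.

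It remains to locate $\tau_2$. For $n\le s$ we have $\epsilon\sqrt n=O(L^{3/10})$ and $\sqrt n\,w_n(x)\le\sqrt{2\log x}$. So (B.1) and (B.2) give, uniformly on $G(x)$ and in $n\le s$,
$$\sqrt n\,\big(|D_n|-b_n\big)=\Delta\sqrt n-\sqrt{2L}+O(L^{3/10}).$$
The left side is nonnegative at $n=\tau_2$, which forces $\tau_2>1$. It is negative at $n=\tau_2-1$. Therefore $\Delta\sqrt{\tau_2}=\sqrt{2L}+O(L^{3/10})$, and squaring gives
$$\tau_2=2L/\Delta^2+O(L^{4/5}).\tag{B.4}$$
Since $\mathbb P(G(x))=1-O(L^{-6/5})$, we obtain $I_3=2L/\Delta^2+O(L^{4/5})$.

**Completing the proof.** We have $R_\mu(T)=\Delta(I_1+I_2+I_3)=2L/\Delta+O(L^{4/5})$. ∎

## Appendix C. Proof of the Regret Bound of Algorithm 3

Put $B=1+\ell/\Delta^2$. The following lemma is proved in Appendix F.2.

**Lemma C.1.** *Let $T\Delta^2\ge e$ and $0<y\le T$. The test of $U_n$ with boundary $2w_n(y)$ has expected length $O(B)$, with an absolute constant. It selects arm 2 with probability at most $32/(y\Delta^2)$.*

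**Proof of Theorem 3.3.** The parameters $T_1=L^{10}$ and $\tilde b_n$ satisfy (B.1). On $G(T)$, Stage III ends before $L^2$ pulls, so the fallback is not used. Appendix B therefore proves the asymptotic claim unchanged.

In the rest of the proof all constants are absolute. We show that $\mathbb E[N_2]=O(B)$. Since $N_2\le T$, we may assume that $T$ exceeds an absolute constant.

**Stages I–II and the fallback.** Apply Lemma C.1 with $y=T_1/2$ and with $y=T$. In each case a wrong selection costs $O(y)$ pulls, so these parts contribute $O(B)$.

**Stage III and direct commitment.** Each of the two expressions defining $D_n$ has mean $\Delta$ and variance proxy $1/n+1/m$. For $n\le\lceil L^2\rceil$ we have $n^2b_n^2\le2m$, and hence $n\tilde b_n^2\ge(1+n/m)\,nb_n^2$. Applying Hoeffding's inequality to both expressions gives
$$\mathbb P(D_n\le\Delta-\tilde b_n)\le2e^{-nb_n^2/2}=\frac{2n}{T(1+\log^2(T/n))}=O(1/T).$$

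Put $s=\min\{\lceil L^2\rceil,\lceil12L/\Delta^2\rceil\}$. With probability $1-O(s/T)$, we have $D_n>\Delta-\tilde b_n$ for all $n\le s$. Stage III then ends by time $s$, because either $s$ is the cap or $\tilde b_s\le\sqrt{3L/s}\le\Delta/2$. Moreover, it does not lead to a direct commitment to arm 2. The contribution is thus $s+T\cdot O(s/T)=O(s)$.

If $\Delta\le1/L$, then $L^2\le B$. Otherwise $\ell\ge L-2\log L\ge L/2$. In both cases $s=O(B)$. ∎

## Appendix D. Proof of the Regret Bound of Algorithm 4

**Proof of Theorem 4.1.** Give each arm a separate reward sequence for each of Stages I–III and for the fallback. Define $G_\epsilon(y)$ using all $4K$ sequences, and keep $\epsilon=L^{-1/5}$ and $x=L^2/2$. Then (B.3) holds with an extra factor $K$. Every Stage III comparison between arm 1 and an arm $i\ge2$ obeys the bound on $D_n$ in (B.2), with $\Delta=\Delta_i$.

**On $G(T)$.** As in Appendix B, arm 1 wins each such comparison within $O(L)$ pulls. If $1'=1$, the algorithm therefore commits to arm 1. If $1'\ne1$, then either failure is declared or $1'$ loses to arm 1, so the fallback runs. Its averages are accurate to within $2\epsilon$, so it also selects arm 1. In both cases $N_i=O(L^2)$ for $i\ge2$.

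**On $G(x)$.** The Stage I errors are less than $\epsilon+w_q(x)=o(1)$, so $1'=1$. Then $N_i$ is $q$ plus the length of the comparison with arm $i$. By (B.4), $N_i=2L/\Delta_i^2+O(L^{4/5})$.

**Completing the proof.** The split into $I_1,I_2,I_3$ gives $\mathbb E[N_i]=2L/\Delta_i^2+O(L^{4/5})$. Multiply by $\Delta_i$ and sum. ∎

*Remark.* The original pseudocode can be read as using the pooled Stage I–II average of $1'$ in Stage IV. On $G(T)$, this differs from $\mu'$ by $O(q\,w_q(T)/m)=O(L^{-5/4})$. That is less than every $b_n$ with $n\le m$, so no decision changes.

*Why uniqueness is needed.* Suppose two arms are best and some arm is suboptimal. By Lemma B.1, $G_{1/L}(L^5)$ has probability $1-O(1/L)$. On this event $1'$ is a best arm. For another best arm $i$ and all $n\le m$,
$$|\mu'-\theta_{i,n}|=O\big(\sqrt{(\log L)/n}\big)<b_n.$$
The fallback therefore runs and incurs regret $\Omega(L^2)$.

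## Appendix E. Round Complexity and Regret of Batched DETC

### E.1 Proof of Theorem 5.1

The bounds on $I_1$ and $I_2$ in Appendix A are unchanged. Let $J$ be the number of Stage III rounds. Since $n_j\ge\nu(j)$, (A.1) gives $\mathbb P(J>j\mid F)\le e^{-j}$. Hence $\mathbb E[J\mid F]\le2$ and
$$I_3\le\mathbb E[n_J\mid F]\le1+\frac{\ell+4\sqrt\ell+8}{2c^2}.$$
This proves the regret bound.

The grid spacing tends to infinity, so there are always $o(T)$ rounds. As $\mathbb P(F^c)=O(1/T)$, the event $F^c$ contributes $o(1)$ rounds in expectation. Each of the other three stages takes one round. ∎

### E.2 Proof of Theorem 5.2

Stage I ends by $n=x+\lceil\sqrt L\rceil\le m$, so (B.2) still holds. There are always $O(L^2)$ rounds.

On $G(T)$, we have $D_n>\Delta/2-b_n$ for $n\le m$, and in particular $D_m>0$. Thus $a=1$ whether Stage III ends at the boundary or at the cap, and $N_2\le2m$.

Let $H=G_{L^{-1/3}}(L^4)$. By Lemma B.1, $\mathbb P(H^c)=O(L^{-8/3})$. On $H$, (B.2) determines the whole run.

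1. At the first Stage I check, $U_n=\Delta+o(1)$ and the boundary is $o(1)$. The stage ends with $1'=1$.
2. For $n\ge n_0$, we have $D_n=\Delta+O(L^{-1/3})$. Since $b_{n_0}\to\infty$, Stage III continues past $n_0$.
3. It follows that $\hat\Delta=\Delta+O(L^{-1/3})$ and $n_1=2L/\Delta^2+O(L^{3/4})$, which lies in $(n_0,L^2)$. Stage III ends there with $a=1$, because
$$b_{n_1}\le\sqrt{\frac{2\log(TL^3)}{n_1}}\le\frac{\hat\Delta}{1+L^{-1/4}}=\Delta-(\Delta+o(1))L^{-1/4}<D_{n_1}.$$

So on $H$ there are five rounds, and $N_2=2L/\Delta^2+O(L^{3/4})$. The event $H^c$ contributes $O(L^2)\,\mathbb P(H^c)=o(1)$ rounds in expectation. Its contribution to $\mathbb E[N_2]$ is at most $2m\,\mathbb P(H^c)+T\,\mathbb P(G(T)^c)=O(L^{4/5})$. ∎

## Appendix F. Proofs of the Concentration Lemmas

### F.1 Proof of Lemma B.1

We have $(\epsilon+w_n(y))^2\ge\epsilon^2+w_n(y)^2$ and $e^{-nw_n(y)^2/2}\le n/y$. By Hoeffding's inequality and a union bound, the probability is at most
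$$\frac2y\sum_{n\ge1}ne^{-n\epsilon^2/2}=\frac{2}{y\,(2\sinh(\epsilon^2/4))^2}\le\frac8{y\epsilon^4}.\qquad∎$$

### F.2 Proof of Lemma C.1

If $n\ge32\ell/\Delta^2$, then $y/n\le T\Delta^2$, so $2w_n(y)\le\Delta/2$. The test continues past such an $n$ with probability at most $\mathbb P(U_n<\Delta/2)\le e^{-n\Delta^2/16}$. Summing over $n$ bounds its expected length by $O(B)$.

For the error probability we use the dyadic argument from the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Lemma 9.3). The walk $W_n=n(\Delta-U_n)$ has centered steps with variance proxy 2. Selecting arm 2 at a time $n\in[s,2s)$ requires
$$W_n\ge z_s:=s\Delta+\sqrt{8s\log^+(y/(2s))}.$$
Apply Ville's inequality to $e^{\lambda W_n-n\lambda^2}$ with $\lambda=z_s/(4s)$. The probability that this happens for some $n\in[s,2s)$ is at most
$$e^{-z_s^2/(8s)}\le\frac{2s}ye^{-s\Delta^2/8}\le\frac4y\int_{s/2}^se^{-t\Delta^2/8}\,dt.$$
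Summing over $s=1,2,4,\dots$ gives at most $32/(y\Delta^2)$. ∎
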